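# Proper Local Criteria for Bayesian Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many substitutes for the marginal likelihood have been designed to cope with improper priors. We ask which are proper, in the sense that the true model has the best expected score. We consider all continuous, order-invariant criteria computed from the prior and from the sampling densities, with finitely many derivatives, at the observed points. We prove that a proper one is a non-negative combination of cross-validated log-scores, plus homogeneous functions of the marginal densities of subsamples. The homogeneous part is constant exactly when the selected model does not depend on the coordinates used for the data. Among criteria that are calibrated like a Bayes factor and tolerate improper priors, the geometric intrinsic Bayes factor uniquely maximises the expected evidence for the true model. We also determine which cross-validation weights are consistent for every pair of mutually singular models.

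## 1 Introduction

Dawid and Musio (2015a) proposed that a substitute for the Bayes factor should come from a proper scoring rule, and showed that a homogeneous rule removes the arbitrary constant in an improper prior. They left open how to choose among such rules. Here we determine how much choice there is. Working in a class that contains their criteria, together with fractional and intrinsic Bayes factors and WAIC, we derive the form of every proper criterion (Theorem 3.1). Invariance then leaves only cross-validation (Theorem 5.1), and calibration leads to a single optimal method (Theorems 6.1 and 7.1).

## 2 Default Bayes Factors

Under a Bayesian model $M$, let $X_1,\dots,X_n$ ($n\ge2$) be independent with density $p_\theta$, where $\theta$ has prior $\Pi$. For $A\subseteq[n]:=\{1,\dots,n\}$, the marginal density of the subsample $x_A$ is
$$q_A=\int\prod_{i\in A}p_\theta(x_i)\,d\Pi(\theta).$$
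A *criterion* assigns a score $F(x,M)$, small values being preferred. We compare $M$ with a rival $N$ through
$$\Delta:=F(x,N)-F(x,M).$$
Taking $F=-\log q_{[n]}$ makes $e^\Delta$ the Bayes factor, which is indeterminate for improper priors. Remedies include the posterior, fractional and intrinsic Bayes factors (Aitkin, 1991; O'Hagan, 1995; Berger and Pericchi, 1996).

Let $\Lambda_k$ be the average of $\log q_A$ over sets of size $k$. Then $C_k:=\Lambda_k-\Lambda_{k+1}$ is the *cross-validated log-score*: the average loss in predicting one observation from $k$ others. Put
$$F_w:=\sum_{k=0}^{n-1}w_kC_k. \tag{1}$$
The single term $C_{n-1}$ is the leave-one-out criterion of Geisser and Eddy (1979). Unit weights give $-\log q_{[n]}$ (Gneiting and Raftery, 2007; Porta Mana, 2019; Fong and Holmes, 2020). As Fong and Holmes observe, dropping the first $r$ terms gives
$$G_r:=\sum_{k=r}^{n-1}C_k=-\log q_{[n]}+\Lambda_r,$$
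for which $e^\Delta$ is the *geometric intrinsic Bayes factor* of Berger and Pericchi (1996).

Write $p_k^M$ for the predictive density of $X_{k+1}$ given the first $k$ observations. For $F_w$, the difference $\Delta$ is the average, over all orderings of the data, of
$$\sum_k w_k\log\{p^M_k(x_{k+1})/p^N_k(x_{k+1})\}. \tag{2}$$
Hence
$$\mathrm E_M\Delta=\sum_k w_k\,\mathrm E_M\,\mathrm{KL}(p_k^M,p_k^N), \tag{3}$$
which is non-negative if the weights are.

Dawid and Musio (2015a) instead apply the score of Hyvärinen (2005) to the marginal density, either jointly or prequentially. Shao et al. (2019) developed the computation and consistency theory of this method. Grazian et al. (2015) objected that it depends on the coordinates chosen for the data, and Katzfuss and Bhattacharya (2015) asked whether it could be made to behave like a Bayes factor. Dawid and Musio (2015b) doubted this, since the score carries physical dimensions. We shall see that neither difficulty can be removed by a cleverer use of derivatives.

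The closest earlier characterisations concern a single quoted density. Bernardo (1979) showed that the log-score is essentially the only smooth proper rule using just the density at the outcome. On the line, Parry et al. (2012) showed that allowing derivatives adds only homogeneous rules; see also Ehm and Gneiting (2012). These results do not cover model criteria, which may use the entire prior distribution of the likelihoods and need not be functions of a marginal density. For model criteria, Fong and Holmes (2020) characterise the marginal likelihood, within a family of prescribed form, by coherence under updating.

## 3 Local Criteria

Fix $s\ge0$ and let $\mathcal Z:=(0,\infty)\times\mathbb R^s$. The *jet* of a smooth positive function $p$ at $x\in\mathbb R$ is $jp(x):=(p(x),p'(x),\dots,p^{(s)}(x))\in\mathcal Z$. Let $\mu(x,M)$ be the prior distribution of
$$(jp_\theta(x_1),\dots,jp_\theta(x_n))\in\mathcal Z^n.$$

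A *local criterion of order $s$* has the form $F(x,M)=F\{\mu(x,M)\}$. Here $F$ is a real function on the compactly supported probability measures on $\mathcal Z^n$, such that

- $F$ is unchanged by permuting the $n$ positions;
- $F$ is weakly continuous on the measures carried by any one compact set.

No differentiability is assumed. A criterion that depends on the order of the data can be averaged over orderings without changing its expectations. Improper priors are treated as limits in Section 7.

A *test model* on $[0,T]$ has a finitely supported prior, and smooth positive densities equal to $1/T$ near both endpoints. We call $F$ *proper* if $\mathrm E_M\Delta\ge0$ for every pair of test models on a common interval. Restricting to test models weakens the requirement, and eliminates boundary terms.

Let $m_A$ be the array of partial derivatives of $q_A$ at $x_A$, of order at most $s$ in each variable. Its leading entry is $q_A$, and $m_\emptyset=1$.

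**Theorem 3.1.** *Every proper local criterion has the form*
$$F=\sum_{k=0}^{n-1}w_kC_k+\sum_{A\subseteq[n]}K_A(m_A), \tag{4}$$
*where $w_k\ge0$, and each $K_A$ is continuous and homogeneous: $K_A(tm_A)=K_A(m_A)$ for $t>0$.*

**Remark 3.1.** Both criteria of Dawid and Musio have $w=0$. Their multivariate score uses only $A=[n]$. Their prequential score, averaged over orderings, takes $K_A$ for $A\neq\emptyset$ to be the Hyvärinen score of $q_A$ divided by $|A|\binom n{|A|}$.

## 4 Derivation of the Representation

For $z\in\mathcal Z^n$ put $e(z):=(1,z_1)\otimes\dots\otimes(1,z_n)$. The array $m(\mu):=\int e\,d\mu$ then consists of the $2^n$ blocks $m_A$. We allow $\mu$ to have any positive total mass $m_\emptyset$, and normalise it before applying $F$. Let $U$ be the set of all arrays whose blocks have positive leading entries. This is a product of open intervals.

**Lemma 4.1.** *As $\mu$ ranges over the non-zero finitely supported measures, $m(\mu)$ ranges over $U$.*

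*Proof.* The range is a convex cone within $U$. Its closure contains every tensor product of vectors in $[0,\infty)^2\times\mathbb R^s$. It therefore contains each standard basis tensor, and the negative of each one involving a derivative coordinate. So this closure is $\overline U$. Finally, a convex set contains the interior of its closure. ∎

### 4.1 Product Priors

We first give each observation a sampling density of its own. Let $I:=[0,1/n!]$, and let $\mathcal D$ consist of the smooth positive functions on $I$ that have average 1 and equal 1 near the endpoints. A *product prior* $\pi$ is a non-zero finitely supported measure on points $\theta=(\ell_1,\dots,\ell_n)\in\mathcal D^n$. For $x\in I^n$ put
$$q_\pi(x):=\sum_\theta\pi(\theta)\prod_i\ell_i(x_i).$$
Let $F_\pi(x)$ be the value of $F$ at the image of $\pi$ under $\theta\mapsto(j\ell_i(x_i))_{i\le n}$. This is continuous in $x$. Writing $\langle\cdot\rangle$ for the average over $I^n$, define $H(\pi):=\langle F_\pi q_\pi\rangle$.

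A proper score is a gradient of its entropy (Savage, 1971). We have not assumed propriety for product priors, but the gradient property passes to them by polarisation.

**Lemma 4.2.** *If $F$ is proper and $\pi_t=(1-t)\pi_0+t\pi_1$, then*
$$H(\pi_1)-H(\pi_0)=\int_0^1\langle F_{\pi_t}(q_{\pi_1}-q_{\pi_0})\rangle\,dt. \tag{5}$$

*Proof.* For non-empty $B\subseteq[n]$, form a density $p^B_\theta$ on $[0,1]$ by laying end to end, in a fixed order, $n!/|B|$ copies of each $\ell_i$ with $i\in B$. With $\pi$ normalised, these densities form a test model. Let $R^B(\theta,\pi)$ be its expected score for data sampled from $p_\theta^B$. Extend $R^B$ linearly to measures in its first argument, and put $H^B(\pi):=R^B(\pi,\pi)$.

Propriety gives $H^B(\pi)\le R^B(\pi,\pi')$. Hence
$$R^B(\pi_{t'}-\pi_t,\pi_{t'})\le H^B(\pi_{t'})-H^B(\pi_t)\le R^B(\pi_{t'}-\pi_t,\pi_t).$$
By bounded convergence, $R^B(\theta,\pi_t)$ is continuous in $t$. Therefore
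$$\frac{d}{dt}H^B(\pi_t)=R^B(\pi_1-\pi_0,\pi_t). \tag{6}$$

Under every $p_\theta^B$, an observation falls in a copy of $\ell_i$ with probability $1/|B|$. Thus
$$|B|^nR^B(\theta,\pi)=\sum_{\sigma:[n]\to B}R_\sigma(\theta,\pi),$$
where $R_\sigma$ is the expected score given that each $X_k$ falls in a copy of $\ell_{\sigma(k)}$. This conditional expectation does not depend on $B$. Inclusion–exclusion retains only the bijections $\sigma$, so the symmetry of $F$ gives
$$\sum_B(-1)^{n-|B|}|B|^nR^B(\theta,\pi)=n!\,\Big\langle F_\pi\prod_i\ell_i\Big\rangle. \tag{7}$$
Take the same combination of (6), and integrate. ∎

By (5), $H(\pi)$ depends only on $q_\pi$. Also, for any product prior $\rho$,
$$\frac d{dt}H(\pi+t\rho)\Big|_{t=0+}=\langle F_\pi q_\rho\rangle. \tag{8}$$
The span of $\mathcal D$ contains the constants and all smooth zero-mean functions vanishing near the endpoints. So the $q_\rho$ span a dense subspace of $L^1(I^n)$, and a continuous function orthogonal to all of them is zero. It follows from (8) that *$F_\pi$ depends only on $q_\pi$*.

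### 4.2 Marginal Densities

Let $J$ be the closed middle third of $I$, with centre $x^\circ$. For each $z\in\mathcal Z$ choose $\ell^z\in\mathcal D$, equal to 1 outside $J$, with $j\ell^z(x^\circ)=z$. To construct it, patch the Taylor polynomial into the constant 1 on a short interval about $x^\circ$, and restore the average with a small bump elsewhere in $J$.

**Lemma 4.3.** *If $F$ is proper, then $F(\mu)=f\{m(\mu)\}$ for a continuous function $f$ on $U$ satisfying $f(tm)=f(m)$ for $t>0$.*

*Proof.* Any compact subset of $\mathcal Z$ lies in the interior of a simplex $\Sigma\subset\mathcal Z$. Let $V$ be its set of $s+2$ vertices, and $b_v$ its barycentric coordinates. The tensors $e(z)$, $z\in V^n$, form a basis. So $m$ is a linear bijection from signed measures on $V^n$ to arrays.

Given $\mu$ on $\Sigma^n$, let $\tilde\mu$ give mass $\int\prod_ib_{v_i}(z_i)\,d\mu$ to $(v_1,\dots,v_n)\in V^n$. Then $m(\tilde\mu)=m(\mu)$, so $\tilde\mu$ is determined by $m(\mu)$.

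Suppose $\mu$ is finitely supported. Let $\pi$ be its image under $z\mapsto(\sum_vb_v(z_i)\ell^v)_{i\le n}$, and let $\tilde\pi$ be the image of $\tilde\mu$ under $(v_i)\mapsto(\ell^{v_i})$. Then $q_\pi=q_{\tilde\pi}$, whence $F_\pi=F_{\tilde\pi}$. Evaluation at $(x^\circ,\dots,x^\circ)$ gives $F(\mu)=F(\tilde\mu)$. By continuity this extends to all $\mu$ on $\Sigma^n$.

Any two compactly supported measures fit in a common $\Sigma^n$, so $F$ is a function $f$ of $m(\mu)$. By Lemma 4.1 its domain is $U$. If $\mu$ is carried by the interior of $\Sigma^n$, all masses of $\tilde\mu$ are positive. Nearby arrays then correspond to nearby positive measures on $V^n$, so $f$ is continuous. Homogeneity follows from our normalisation convention. ∎

### 4.3 Separation of Subsamples

**Lemma 4.4.** *There are continuous functions $f_A$ such that $f(m)=\sum_Af_A(m_A)$ on $U$.*

*Proof.* Fix a position $i$. For $z\in\mathcal Z^n$ write $\theta(z):=(\ell^{z_1},\dots,\ell^{z_n})$. We use two perturbations of a product prior.

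For the first, take $z,z'$ differing only in position $i$, and put $u:=\delta_{\theta(z)}-\delta_{\theta(z')}$. When $x_i\notin J$ these two atoms have the same jets. So adding a multiple of $u$ to $\pi$ leaves $F_\pi(x)$ unchanged at such $x$.

For the second, take a smooth $\chi\ge0$ on $I$ that vanishes on $J$, equals 1 near the endpoints, and has average 1. Given $y\in\mathcal Z^n$, obtain $\theta^*$ and $\theta^1$ from $\theta(y)$ by replacing its $i$th entry by $(1+\chi)/2$ and by 1, respectively. Put $v:=2\delta_{\theta^*}-\delta_{\theta^1}$. Then $q_v(x)$ has the factor $\chi(x_i)$, and so vanishes when $x_i\in J$.

Let $\pi$ give mass at least $\kappa$ to each of these four atoms, and let $|\epsilon|+2|\eta|<\kappa$. By (5),
$$H(\pi+\epsilon u+\eta v)-H(\pi+\epsilon u)=H(\pi+\eta v)-H(\pi).$$
This remains true with $\pi+t\rho$ in place of $\pi$. Differentiating by (8), with $\rho$ arbitrary, we obtain
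$$F_{\pi+\epsilon u+\eta v}-F_{\pi+\epsilon u}-F_{\pi+\eta v}+F_\pi\equiv0.$$
At $(x^\circ,\dots,x^\circ)$ this reads
$$f(m+\epsilon a+\eta b)-f(m+\epsilon a)-f(m+\eta b)+f(m)=0. \tag{9}$$
Here $a=e(z)-e(z')$, and $b$ is $e(y)$ with its $i$th factor replaced by $(1,0,\dots,0)$.

Every $m$ near a given point of $U$ arises from such a $\pi$, with a common $\kappa>0$. Indeed, for small $\kappa$ we may subtract $\kappa$ times the arrays of the four atoms without leaving $U$, and apply Lemma 4.1 to the remainder. So (9) gives $\partial_a\partial_bf=0$ on $U$, in the sense of distributions.

The vectors $a$ span the blocks with $i\in A$, and the vectors $b$ span those with $i\notin A$. Any two distinct sets are separated by some $i$. Thus all mixed derivatives between different blocks vanish. Since $U$ is a product of intervals, for fixed $m^0\in U$ we have
$$f(m)-f(m^0)=\sum_A\{f(m^0\text{ with block }A\text{ replaced by }m_A)-f(m^0)\}.$$
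This is immediate for smooth $f$, and follows for continuous $f$ by mollification. ∎

Now $\sum_A\{f_A(tm_A)-f_A(m_A)\}=0$, and the blocks vary independently. So each term depends on $t$ alone. It is continuous and additive in $\log t$, and hence equals $-c_A\log t$, where $\sum_Ac_A=0$. The function $K_A:=f_A+c_A\log q_A$ is therefore homogeneous.

Scaling block $A$ alone changes $f$ by $-c_A\log t$. By symmetry, then, $c_A$ depends only on $|A|$. With $w_k:=\sum_{|A|>k}c_A$, summation by parts gives
$$-\sum_Ac_A\log q_A=\sum_kw_kC_k. \tag{10}$$
This establishes (4) with real weights.

### 4.4 Sign of the Weights

To isolate $w_k$, we need two models that $k$ observations cannot distinguish, and for which $k+1$ observations exhaust the evidence. The secret-sharing scheme of Shamir (1979) provides them. Alhejji and Smith (2020) use secret sharing for a related purpose, in studying linear combinations of entropies.

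Take a finite field with more than $k+1$ elements, and let $\theta$ be a polynomial over it of degree at most $k$. An observation is $(t,\theta(t))$, with $t$ uniform on the non-zero elements. Under $M$, $\theta(0)$ is 0 or 1 with probabilities $2/3$ and $1/3$. Under $N$ these probabilities are interchanged. Under both, the other coefficients are independent and uniform.

Let $\xi$ be the log-ratio of the two prior probabilities of $\theta(0)$. Under $M$ it equals $\log2$ with probability $2/3$, and $-\log2$ otherwise. Values of $\theta$ at up to $k$ distinct non-zero points are uniform whatever $\theta(0)$ may be, while $k+1$ values determine $\theta$. Hence
$$\log(q_A^M/q_A^N)=\xi\cdot\mathbf 1\{x_A\text{ contains more than }k\text{ distinct points }t\}. \tag{11}$$

**Lemma 4.5.** *Let $F$ have the form (4), with real weights. For any $k<n$ and continuous $\psi$, there are pairs of test models for which $\mathrm E_M\psi(\Delta)$ is arbitrarily close to $\mathrm E\,\psi(w_k\xi)$.*

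*Proof.* First apply $F_w$ to the pair above. As the field grows, the $n$ points $t$ are distinct with probability tending to 1, and then $\Delta=w_k\xi$ by (11).

Next mix each sampling distribution with a proportion $\epsilon$ of the uniform distribution. All ratios $q_A^M/q_A^N$ remain in $[1/2,2]$, so $\Delta$ stays bounded, and $\mathrm E_M\psi(\Delta)$ is continuous at $\epsilon=0$. It thus suffices to imitate two models that have finitely supported priors and positive probabilities on a finite alphabet, say of size $d$.

Divide $[1,T-1]$ into $d$ equal cells. Let $g_\theta$ equal $d\,p_\theta(b)$ on cell $b$, and 1 elsewhere on $\mathbb R$. Convolve it with a fixed smooth density supported in $(-\frac12,\frac12)$, restrict to $[0,T]$, and divide by $T$. This yields test models.

By (4), the common factor $1/T$ does not affect $\Delta$. Without it, the jets stay in a fixed compact set, so $\Delta$ is bounded as $T\to\infty$. With probability $1-O(1/T)$, every observation lies in a cell, more than $\frac12$ from its edges. All derivatives then vanish, the terms $K_A$ agree for the two models, and $\Delta$ takes its finite-alphabet value. The law of the observed cells also converges to the finite-alphabet law. ∎

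For proper $F$, the choice $\psi(t)=t$ gives $w_k\,\mathrm E\xi\ge0$. Since $\mathrm E\xi>0$, Theorem 3.1 is proved. ∎

## 5 Invariance

A transformation of the sample space is applied to the data and to both models. In (b) and (c) below, the models range over those with smooth densities and finitely supported priors.

**Theorem 5.1.** *For a proper local criterion the following are equivalent.*

*(a) It makes no use of derivatives.*

*(b) $\Delta$ is unaffected by a change of units.*

*(c) The sign of $\Delta$ is unaffected by increasing diffeomorphisms of the line.*

*(d) Up to an additive constant, $F=F_w$ with all $w_k\ge0$.*

*Moreover, every criterion in (d) is proper.*

*Proof.* The last statement follows from (3), and (d) clearly implies the other conditions. Write $K:=\sum_AK_A$ in (4). By homogeneity, $K$ has a single value $K^0$ on all measures whose derivative coordinates vanish. So (a) implies (d).

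The change of units $x\mapsto\lambda x$ acts on jets by a map $d_\lambda$, which multiplies the $r$th derivative by $\lambda^{-r-1}$. By homogeneity and continuity, $K(d_\lambda\mu)\to K^0$ as $\lambda\to\infty$. Under (b),
$$K(\mu)-K(\nu)=K(d_\lambda\mu)-K(d_\lambda\nu)\to0$$
for finitely supported $\mu,\nu$. So $K$ is constant, and (d) holds.

Now assume (c). A diffeomorphism $h$ acts on jets at a point through a linear map $g$, determined by $h',\dots,h^{(s+1)}$ there. These maps form a group, and may be prescribed independently at distinct data points. Let $g^{(i)}$ act in position $i$ only. Since ties are preserved, there is a function $\varphi_g$ with
$$F(g^{(i)}\mu)=\varphi_g\{F(\mu)\}$$
for finitely supported $\mu$, and $\varphi_{gg'}=\varphi_g\circ\varphi_{g'}$. By symmetry, $\varphi_g$ does not depend on $i$. Actions in positions 1 and 2 commute, so all the $\varphi_g$ commute.

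In particular, $g$ and $d_\lambda gd_\lambda^{-1}$ have the same effect on $F$. If $h'=1$ at the point, then $d_\lambda gd_\lambda^{-1}$ tends to the identity as $\lambda\to\infty$, because conjugation multiplies $h^{(r)}$ by $\lambda^{1-r}$. Such a $g$ therefore leaves $F$ unchanged.

Choosing $h'=p/p(x_i)$ near $x_i$ makes a density $p$ locally constant. So, with $W:=\sum_kw_k$, a model consisting of the single density $p$ has score
$$K^0-\frac Wn\sum_i\log p(x_i). \tag{12}$$

If $W>0$, these scores cover $\mathbb R$, and a change of units adds $W\log\lambda$ to each. Since ties are preserved, it adds the same amount to every score. This gives (b), and hence (d).

If $W=0$, subtract $K^0$ from $F$, so that every single-density model scores 0. For a test model $M$, propriety gives $\mathrm E_MF(X,M)\le0$. It also gives $\mathrm E_{p_\theta}F(X,M)\ge0$ for each $\theta$. Thus every $H^B$ vanishes. Then $H=0$ by (7), and $F=0$ by (8) and continuity. Again (d) holds. ∎

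### 5.1 Application to Existing Criteria

Write $L_i:=p_\theta(x_i)$ and $L:=\prod_iL_i$. The likelihood principle, in its strict form, lets a criterion see the data only through $L$.

**Corollary 5.2.** *A proper local criterion depending only on the prior distribution of $L$ equals $-c\log q_{[n]}$ plus a constant, for some $c\ge0$.*

*Proof.* By Theorem 5.1 it is (10) plus a constant. Give $L_1,\dots,L_{n-1}$ any finitely supported law, and define $L_n$ by $L=1$. For $\emptyset\ne A\ne[n]$, the products $\prod_{i\in A}L_i$ are distinct non-constant Laurent monomials in $L_1,\dots,L_{n-1}$. Their expectations $q_A$ therefore fill a convex set with non-empty interior. Since $F$ is constant on it, these $c_A$ vanish. ∎

So no non-trivial local criterion is proper, obeys the strict likelihood principle, and accepts improper priors.

There is also a quick test for impropriety. Let $L_1$ be $\epsilon$ or $2-\epsilon$ with equal probabilities, and let the other $L_i$ be 1. Every $q_A$ is then 1, so a proper criterion of order 0 cannot depend on $\epsilon$. Each of the following vanishes at $\epsilon=1$, but not as $\epsilon\to0$.

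| Criterion | $F$ | Limit |
|---|---|---|
| Fractional Bayes factor, $0<b<1$ | $\log\mathrm EL^b-\log\mathrm EL$ | $(b-1)\log2$ |
| Posterior Bayes factor | $\log\mathrm EL-\log\mathrm EL^2$ | $-\log2$ |
| WAIC (Watanabe, 2010) | $\sum_i\{\mathrm{var}(\log L_i\mid x)-\log\mathrm E(L_i\mid x)\}$ | $-\log2$ |
| WBIC (Watanabe, 2013), $\beta=1/\log n$ | $-\mathrm E(L^\beta\log L)/\mathrm EL^\beta$ | $-\log2$ |

None is proper, even after a continuous strictly increasing transformation. The arithmetic intrinsic Bayes factor against a uniform reference model has $F=-\log q_{[n]}-\log\mathrm{ave}_{|A|=r}\,q_A^{-1}$. For $0<r<n$ this is not of the form (10), by Lemma 4.1, so it too fails to be proper.

## 6 Calibration

A Bayes factor against the true model has expectation at most 1. Consequently it exceeds $t$ with probability at most $1/t$, which gives its size a meaning. We call $F$ *calibrated* if $\mathrm E_Me^{-\Delta}\le1$ for all pairs of test models on a common interval. Polson et al. (2026) discuss a related property of the log-score for single forecasts.

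**Theorem 6.1.** *A local criterion of any order is calibrated if and only if, up to an additive constant, it equals $F_w$ with $0\le w_k\le1$ for all $k$.*

*Proof.* For such weights, (2), Jensen's inequality and exchangeability give
$$\mathrm E_Me^{-\Delta}\le\mathrm E_M\prod_k\{p_k^N(X_{k+1})/p_k^M(X_{k+1})\}^{w_k}\le1,$$
since each factor has conditional expectation at most 1.

Conversely, let $F$ be calibrated. By Jensen's inequality it is proper. Suppose $s\ge1$. Take a test model $M$ on $[0,1]$ and smooth functions $\chi_\theta$ vanishing near the endpoints. Let $N_\omega$ have the same prior, and densities
$$p_\theta(x)+\omega^{-s-1}\{\chi_\theta(x)\sin\omega x\}'.$$
For large $\omega$ this is a test model. Uniformly in $x$, the derivatives of order $0,\dots,s-1$ change by $O(1/\omega)$. That of order $s$ changes by $\chi_\theta(x)\sin^{(s+1)}(\omega x)+O(1/\omega)$.

Let $\Psi(x,\phi)$ be the change in $F(x,M)$ on adding $\chi_\theta(x_i)\sin^{(s+1)}(\phi_i)$ to each $p_\theta^{(s)}(x_i)$. This is continuous, and periodic in each $\phi_i$. Moreover $\Delta=\Psi(x,\omega x)+o(1)$ uniformly.

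Calibration gives both $\mathrm E_Me^{-\Delta}\le1$ and $\mathrm E_{N_\omega}e^{\Delta}\le1$. The marginal density of $N_\omega$ converges uniformly to that of $M$, so $\limsup\mathrm E_M\cosh\Delta\le1$. By the Riemann–Lebesgue lemma,
$$\mathrm E\cosh\Psi(X,\Phi)\le1,$$
where $\Phi$ is uniform on $[0,2\pi]^n$ and independent of $X$. Hence $\Psi\equiv0$.

At distinct interior points, the jets and the values $\chi_\theta(x_i)$ may be chosen freely. So $F$ does not depend on the derivatives of order $s$, and by induction it uses no derivatives. Theorem 5.1 now gives $F=F_w$ plus a constant. Finally, Lemma 4.5 with $\psi(t)=e^{-t}$ yields
$$\tfrac23\,2^{-w_k}+\tfrac13\,2^{w_k}\le1,$$
which is equivalent to $0\le w_k\le1$. ∎

In particular, no positive multiple of a non-constant criterion with $w=0$ in (4) is calibrated.

## 7 Improper Priors

Approximate an improper prior by its normalised restrictions to an increasing sequence of sets exhausting the parameter space. We take these sets to have finite mass, with the $L_i$ bounded away from 0 and $\infty$ on each. The normalising constants cancel in every $C_k$.

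A model has *training size* $r$ at $x$ if $q_A$ is infinite for $|A|<r$ and finite for $|A|\ge r$. For example, for $r\ge1$, the model $\mathcal N(0,\sigma^2)$ with prior $\sigma^{r-2}d\sigma$ has training size $r$ when no $x_i$ is zero. A criterion *admits* training size $r$ if its approximating values have a finite limit for every model of training size at most $r$.

**Theorem 7.1.** *Let $0\le r\le n$. A criterion $F_w$ with non-negative weights admits training size $r$ if and only if $w_k=0$ for all $k<r$.*

*Among calibrated local criteria admitting training size $r$, the geometric intrinsic criterion $G_r$ maximises $\mathrm E_M\Delta$ simultaneously for all pairs of test models. Up to an additive constant, it is the only criterion that does so.*

*Proof.* If the first $r$ weights vanish, $F_w$ involves only the $q_A$ with $|A|\ge r$, and monotone convergence applies. Otherwise, let $k<r$ be the first index with $w_k>0$. For a model of training size $k+1$, using unnormalised restrictions, $F_w$ is $w_k\Lambda_k$ plus convergent terms. So it diverges.

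By Theorem 6.1, the competing criteria are therefore those with $w_k=0$ for $k<r$, and $0\le w_k\le1$ otherwise. Each coefficient of $w_k$ in (3) is non-negative, so $G_r$ is optimal. By Lemma 4.5 each coefficient is positive for some pair, so no other weights are optimal. ∎

The calibration and optimality of $G_r$ rest only on (2) and (3). They therefore hold for all models with proper priors, however vague, for which the terms of (3) are finite.

The case $r=n$ shows what derivatives achieve. An invariant proper criterion admitting training size $n$ is constant, whereas the multivariate Hyvärinen score needs only $q_{[n]}$ to be finite and smooth.

## 8 Consistent Model Selection

Now let the weights $w^{(n)}$ depend on $n$. Take them to be non-negative, scaled to have maximum 1, and extended by zeros for $k\ge n$.

The resulting difference $\Delta_n$ involves only ratios of marginal densities. It is thus defined for any two exchangeable laws $M,N$ of an infinite sequence, with values in a standard Borel space, whose finite-dimensional marginals are mutually absolutely continuous. The sampling families need not be dominated. The log-Bayes factor tends to infinity $M$-almost surely exactly when $M$ and $N$ are mutually singular. We call the weights *universally consistent* if $\Pr_M(\Delta_n>0)\to1$ for every such singular pair.

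**Theorem 8.1.** *The weights are universally consistent if and only if every pointwise limit point $w$ of the sequence $(w^{(n)})$ satisfies $\liminf_{k\to\infty}w_k>0$.*

*Proof. Sufficiency.* Put $h_k:=1-\int(p_k^Mp_k^N)^{1/2}$. As in Dawid and Musio (2015a, Lemma 4.1), we use the theorem of Kabanov et al. (1977) that singularity implies $\sum_kh_k=\infty$ almost surely under $M$. Every subsequence of the weights has a pointwise convergent subsequence. So Fatou's lemma gives $D_n:=\sum_kw_k^{(n)}h_k\to\infty$ almost surely.

Let
$$Y_n:=\prod_k\{p^N_k(X_{k+1})/p^M_k(X_{k+1})\}^{w_k^{(n)}/2}.$$
The $k$th factor has conditional expectation at most $(1-h_k)^{w_k^{(n)}}\le\exp(-w_k^{(n)}h_k)$. Hence $\mathrm E_M(Y_ne^{D_n})\le1$. By (2), Jensen's inequality and the Cauchy–Schwarz inequality,
$$\mathrm E_Me^{-\Delta_n/4}\le\mathrm E_MY_n^{1/2}\le(\mathrm E_Me^{-D_n})^{1/2}\to0.$$

*Necessity.* Suppose $w^{(n)}\to w$ along a subsequence, with $\liminf_kw_k=0$. We find $\gamma>0$ and increasing sequences $(k_i)$ and $(n_j)$ with this property: for each $j$, one of the numbers $w^{(n_j)}_{k_i}$ ($i\ge1$) is at least $\gamma$, and the others sum to at most $\gamma/2$. All $n_j$ are taken from the subsequence.

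- If $w\ne0$, choose $k_1$ with $w_{k_1}=:2\gamma>0$. Given $k_1,\dots,k_j$, take $n_j$ so large that $w^{(n_j)}_{k_1}\ge\gamma$ and $\sum_{i=2}^jw^{(n_j)}_{k_i}\le\gamma/2$. Then take $k_{j+1}>\max(n_j,k_j)$ with $w_{k_{j+1}}<\gamma2^{-j-1}$.
- If $w=0$, put $\gamma=1$ and $n_0=0$. Take $n_j$ so large that $\sum_{k\le n_{j-1}}w_k^{(n_j)}\le1/2$. Then take $k_j$ with $w^{(n_j)}_{k_j}=1$.

Let each observation have infinitely many components, generated by independent copies of the scheme of Section 4.4. The $i$th copy has degree $k_i$. Its field is so large that $k_i+1$ draws of $t$ contain a repeat with probability at most $\gamma2^{-i}/100$.

Only the copies with $k_i<n$ contribute to the likelihood ratio of $n$ observations, so the finite-dimensional marginals are equivalent. The infinite sample almost surely reveals every $\theta_i(0)$. Zeros have limiting frequency $2/3$ among these under $M$, and $1/3$ under $N$. So the two laws are singular.

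By (11), $\Delta_n=\sum_i\xi_iW_i$. Here $W_i$ is the average over orderings of $w^{(n)}_{\tau_i-1}$, where $\tau_i$ is the time at which copy $i$ first shows $k_i+1$ distinct points. The weight is zero if this does not happen by time $n$. Thus
$$\mathrm E\sum_i|W_i-w^{(n)}_{k_i}|\le\gamma/100,$$
and this sum is below $\gamma/2$ with probability at least $49/50$. At $n=n_j$, the $\xi_i$ carrying the large weight is negative with probability $1/3$. When both events occur, $\Delta_{n_j}<0$. So $\Pr_M(\Delta_{n_j}<0)\ge1/3-1/50$ for all $j$. ∎

Thus $G_r$ is universally consistent for fixed $r$. Leave-one-out cross-validation is not. Nor is any sequence of weights that eventually admits every training size, however slowly the admitted size grows.

**Example.** Take the pair studied by Dawid and Musio (2015a): $M_1$ is $\mathcal N(0,1)$, and $M_2$ is $\mathcal N(\theta,1)$ with a flat prior, so that we need $w_0=0$. For $|A|=k\ge1$, the ratio of marginal densities of $M_2$ to $M_1$ is $(2\pi/k)^{1/2}\exp(k\bar x_A^2/2)$. The average of $\bar x_A^2$ is $\bar x^2+(1/k-1/n)S^2$, where $S^2$ is the unbiased sample variance. Hence $M_2$ is selected when
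$$n\bar x^2>S^2+n\,\frac{\sum_kw_k\log(1+1/k)}{\sum_kw_k}.$$
The smallest possible threshold comes from leave-one-out, and tends to the AIC value 2. For $G_1$ the threshold is asymptotic to the BIC value $\log n$. These match the behaviour of the multivariate and prequential Hyvärinen scores, respectively. By Theorem 5.1, the display covers every non-trivial invariant proper local criterion applicable to this problem.

## 9 Discussion

Propriety turns out to be a strong requirement. It forces a local criterion to depend only on the marginal densities of subsamples, and to depend on them additively. Improper priors can then be accommodated by giving no weight to log-scores based on small training samples, or by using homogeneous functions of derivatives. The second device can work with any training size, but always loses invariance and calibration. The first retains both, and its optimal form is the geometric intrinsic Bayes factor. That method thus receives a justification from the same principle that led Dawid and Musio to seek an alternative.

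These conclusions have limits. Theorem 3.1 does not say which homogeneous terms give a proper criterion, so the classification is complete only under invariance or calibration. Propriety is required across all test models, and further criteria may be proper within a restricted family. Our criteria also do not depend explicitly on $x$, on the parameter dimension, or on the densities at unobserved points. Dependence on $x$ enlarges the class, since non-negative weights in (2) may depend on the training sample without destroying propriety. A description of that larger class would bear on discrete and censored data, where the necessary training size is itself random.

## References

Aitkin, M. (1991). "Posterior Bayes Factors." *Journal of the Royal Statistical Society, Series B*, 53: 111–142.

Alhejji, M. A. and Smith, G. (2020). "Monotonicity Under Local Operations: Linear Entropic Formulas." *IEEE Transactions on Information Theory*, 66: 5055–5060.

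Berger, J. O. and Pericchi, L. R. (1996). "The Intrinsic Bayes Factor for Model Selection and Prediction." *Journal of the American Statistical Association*, 91: 109–122.

Bernardo, J. M. (1979). "Expected Information as Expected Utility." *The Annals of Statistics*, 7: 686–690.

Dawid, A. P. and Musio, M. (2015a). "Bayesian Model Selection Based on Proper Scoring Rules." *Bayesian Analysis*, 10: 479–499.

Dawid, A. P. and Musio, M. (2015b). "Rejoinder." *Bayesian Analysis*, 10: 517–521.

Ehm, W. and Gneiting, T. (2012). "Local Proper Scoring Rules of Order Two." *The Annals of Statistics*, 40: 609–637.

Fong, E. and Holmes, C. C. (2020). "On the Marginal Likelihood and Cross-Validation." *Biometrika*, 107: 489–496.

Geisser, S. and Eddy, W. F. (1979). "A Predictive Approach to Model Selection." *Journal of the American Statistical Association*, 74: 153–160.

Gneiting, T. and Raftery, A. E. (2007). "Strictly Proper Scoring Rules, Prediction, and Estimation." *Journal of the American Statistical Association*, 102: 359–378.

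Grazian, C., Masiani, I., and Robert, C. P. (2015). "Comment on Article by Dawid and Musio." *Bayesian Analysis*, 10: 511–515.

Hyvärinen, A. (2005). "Estimation of Non-Normalized Statistical Models by Score Matching." *Journal of Machine Learning Research*, 6: 695–709.

Kabanov, Y. M., Liptser, R. S., and Shiryayev, A. N. (1977). "On the Question of Absolute Continuity and Singularity of Probability Measures." *Mathematics of the USSR. Sbornik*, 33: 203–221.

Katzfuss, M. and Bhattacharya, A. (2015). "Comment on Article by Dawid and Musio." *Bayesian Analysis*, 10: 501–504.

O'Hagan, A. (1995). "Fractional Bayes Factors for Model Comparison." *Journal of the Royal Statistical Society, Series B*, 57: 99–138.

Parry, M. F., Dawid, A. P., and Lauritzen, S. L. (2012). "Proper Local Scoring Rules." *The Annals of Statistics*, 40: 561–592.

Polson, N. G., Sokolov, V., and Zantedeschi, D. (2026). "Bayes, E-values and Testing." arXiv:2602.04146.

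Porta Mana, P. G. L. (2019). "A Relation Between Log-Likelihood and Cross-Validation Log-Scores." arXiv:1908.08741.

Savage, L. J. (1971). "Elicitation of Personal Probabilities and Expectations." *Journal of the American Statistical Association*, 66: 783–801.

Shamir, A. (1979). "How to Share a Secret." *Communications of the ACM*, 22: 612–613.

Shao, S., Jacob, P. E., Ding, J., and Tarokh, V. (2019). "Bayesian Model Comparison with the Hyvärinen Score: Computation and Consistency." *Journal of the American Statistical Association*, 114: 1826–1837.

Watanabe, S. (2010). "Asymptotic Equivalence of Bayes Cross Validation and Widely Applicable Information Criterion in Singular Learning Theory." *Journal of Machine Learning Research*, 11: 3571–3594.

Watanabe, S. (2013). "A Widely Applicable Bayesian Information Criterion." *Journal of Machine Learning Research*, 14: 867–897.
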